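# Memory and Communication Limits of Distributed Robust Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the resources that $n$ processors need to solve an uncertain mixed-integer linear program with $d$ binary variables and data of size polynomial in $d$. Each node holds one uncertain constraint set, and the solution may violate the constraints with joint probability $\varepsilon$. Suppose that the constraints are accessed only through fresh independent samples, and that each node has $m$ bits of memory, where $m$ exceeds a fixed polynomial in $d$ and $m=o(d^2/\varepsilon)$. Our main result is that, for $\varepsilon\le1/6$ and $n/\varepsilon\le2^d$, the optimal worst-case total number of samples is $2^{d\pm o(d)}/(\varepsilon m)$, however much the nodes communicate. Enumerating the binary vectors attains this number. The hard instances have $O(d^2)$ continuous variables, and they can be solved with $O(d/\varepsilon)$ samples per node once $m$ is a sufficiently large multiple of $d^2/\varepsilon$. We also consider nodes with unlimited memory and full knowledge of their own constraints. For $\varepsilon\le10^{-4}$ and $n/\varepsilon\le2^{d/100}$, we give instances on which $\Theta(nd^2/\varepsilon)$ bits across any balanced cut are necessary and sufficient. In both settings the cost is, up to a constant factor, that of storing or sending the entire scenario sample.

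## 1 Introduction

Sampling is a standard way of handling uncertain constraints in optimization and control. The scenario approach [2] enforces a batch of sampled constraints, whose size is proportional to $1/\varepsilon$ for a violation level $\varepsilon$. Sequential randomized algorithms avoid keeping this batch. They test a candidate on fresh samples, update it after a violation, and discard the samples. For continuous problems, the probabilistic ellipsoid methods of [3,4] work in this way with polynomial storage. In networks, the constraints consensus algorithm of [5] exchanges only a basis, that is, a minimal set of constraints defining the current solution. Distributed scenario schemes are given in [6,7].

Integer variables were brought into scenario theory in [8,9]. With $d$ integer and $d_R$ continuous variables, a basis may contain $(d_R+1)2^d-1$ constraints. When the integer variables are binary, this exponential does not affect the sample size, since order $(d+d_R)/\varepsilon$ scenarios suffice [10,11]. Chamanbaz, Notarstefano, Sasso and Bouffanais [1] combined sequential verification with constraints consensus for robust mixed-integer programs. The number of constraints that their nodes store and transmit is bounded independently of $\varepsilon$, but the bound is exponential in $d$.

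One can therefore pay either $1/\varepsilon$ or $2^d$ in storage and communication, whereas continuous problems require neither. It is natural to ask whether a better algorithm avoids both costs, perhaps by using cutting planes, compressing the samples, or pooling the memory of many nodes.

The main contribution of this paper is a negative answer, with matching upper bounds.

First, we determine the trade-off between memory and samples for algorithms that see their constraints only through fresh samples. Let $\varepsilon\le1/6$ and $n/\varepsilon\le2^d$. If the memory $m$ of a node exceeds a fixed polynomial in $d$ and is $o(d^2/\varepsilon)$, the optimal number of samples is $2^{d\pm o(d)}/(\varepsilon m)$. No algorithm in this range beats enumeration by more than a factor $2^{o(d)}$.

Second, in the same model, an algorithm whose memory does not depend on $\varepsilon$ and which draws $\mathrm{poly}(d)/\varepsilon$ samples per node needs $2^d/\mathrm{poly}(d)$ bits in the network. For polynomially many nodes, the exponential storage of [1] is thus unavoidable at this sample size.

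Third, for $\varepsilon\le10^{-4}$ and $n/\varepsilon\le2^{d/100}$, order $nd^2/\varepsilon$ bits must cross any balanced cut in the worst case. This bound puts no restriction on memory or on access to the local constraints.

The closest lower bounds come from learning theory. Raz [12] proved that learning parities requires quadratic memory or exponentially many samples. General versions appear in [13,14], and a dependence on the noise level in [15]. Recent preprints obtain the optimal dependence on noise [16,17], allow many passes [18], study the sample exponent at intermediate memory [19], and use high moments of likelihood ratios [20]. Dagan and Shamir [21] bound the product of memory and sample size when the likelihood ratios are pairwise uncorrelated and uniformly very close to one.

Memory thresholds for identification problems are therefore known, and we take from [13–15] the idea of truncating a computation and following a high moment. The present problem needs a bound on the success probability that retains the full factor $2^{-d}$ and is linear in $\varepsilon$ times the number of samples. It must also allow likelihood ratios that vanish, as hard constraints force them to. We prove such a bound directly, by truncating on several time scales in the manner of the Rademacher–Menshov inequality. We know of no earlier tight memory or communication bounds for robust mixed-integer programming.

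Section 2 states the problem and the computational model. Section 3 establishes the memory–sample trade-off, and Section 4 treats communication. The lower bounds are proved in the appendices.

## 2 Preliminaries & Problem Set-Up

### 2.1 Preliminaries

The *size* of a rational vector or system of inequalities is its binary encoding length. For a random variable $Y$ we write $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$. Asymptotic statements refer to $d\to\infty$, and the other parameters may vary with $d$. The upper bound uses the ellipsoid method in the following form [22, Section 6.4].

**Theorem 2.1 (Ellipsoid method).** *Let $\Pi\subset\mathbb R^k$ be defined by linear inequalities, each of size at most $\varphi$. Suppose that an oracle, given a rational point, either confirms that it lies in $\Pi$ or returns a defining inequality that it violates. Given $k$ and $\varphi$, a deterministic algorithm finds a point of $\Pi$, or establishes that $\Pi$ is empty, in time polynomial in $k+\varphi$.*

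### 2.2 Problem Set-Up

A network of $n$ processors is to solve

$$
\begin{aligned}
\min\ \ &c^T\mathbf x\\
\text{subject to}\ \ &\mathbf x\in\bigcap_{i=1}^n\mathcal F^i(q)\quad\forall q\in\mathbb Q,\\
&\mathbf x=(z,y)\in\mathcal X\cap\big(\{0,1\}^d\times\mathbb R^{d_R}\big).
\end{aligned}\tag{1}
$$

The vector $c$ and the polytope $\mathcal X$ are known to all nodes. The polyhedron $\mathcal F^i(q)$ belongs to node $i$, and the uncertainty $q$ has distribution $\mathbb P$ on the set $\mathbb Q$.

**Assumption 2.2 (Feasibility and bounded size).** Problem (1) is feasible, with optimal value $J^*$. Each of $c$, $\mathcal X$ and $\mathcal F^i(q)$ has size at most a known number $\beta$.

**Definition 2.3 ($\varepsilon$-solution).** A point $\mathbf x$ satisfying the last line of (1) is an *$\varepsilon$-solution* if $c^T\mathbf x\le J^*$ and

$$V(\mathbf x):=\mathbb P\Big\{q:\mathbf x\notin\bigcap_{i=1}^n\mathcal F^i(q)\Big\}\le\varepsilon .$$

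This is the kind of solution sought in [1], where the output is optimal for a relaxation of the robust problem. Lower bounds for (1) also apply to the wider class considered there.

A *draw* by node $i$ reveals $\mathcal F^i(q)$ for a fresh independent sample $q$.

**Definition 2.4 ($m$-bit algorithm).** In an *$m$-bit algorithm with $N$ draws*, the state of the network between draws, including messages in transit, is a string of $nm$ bits. At step $t=1,\dots,N$, a node selected according to the state makes a draw. The next state is an arbitrary function of $t$, the current state and the drawn constraint. The output is a function of the final state. All these functions may depend on the common data and on a random string independent of the draws. The algorithm has no other access to the uncertain constraints.

Computation, communication, randomness and a clock are free in this model. A lower bound therefore holds for every communication graph, synchronous or not. For an algorithm with a random stopping time, it bounds the probability of success within $N$ draws.

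The algorithm of [1] fits the model, because a verification multi-sample can be checked one constraint at a time. Any sample kept for later use counts as memory.

## 3 The Memory–Sample Trade-Off

We first describe an enumeration scheme, and then show that it is essentially optimal.

### 3.1 Algorithm description

For a fixed binary vector, problem (1) is continuous and can be handled as in [3,4]. We use an exact version of that idea.

**Lemma 3.1.** *Under Assumption 2.2 there is a polynomial $\Gamma=\Gamma(\beta)\ge\beta$ with the following property. For each $z\in\{0,1\}^d$, a deterministic procedure with $\Gamma$ bits of memory submits at most $\Gamma$ points $(z,y)\in\mathcal X$, one at a time. Each point is either accepted or answered by an inequality of some $\mathcal F^i(q)$ that it violates. Whatever the answers, if (1) has feasible points with binary part $z$, some accepted point costs no more than the best of them.*

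*Proof.* If $d_R=0$, submit $z$ when it lies in $\mathcal X$. Otherwise, let $\Pi_z$ be the set of feasible $y$. It is a polytope defined by inequalities of polynomial size. If it is nonempty, its optimal cost $J_z$ therefore belongs to a known list $t_1<\dots<t_L$ of rationals of polynomial size, with $\log L$ polynomial in $\beta$.

To test a level $t$, apply Theorem 2.1 to $\Pi_z\cap\{y:c^T(z,y)\le t\}$. Answer directly any query that violates $\mathcal X$ or the cost bound. Submit the other queries, and stop at the first acceptance.

Until an acceptance occurs, every answer is a correct oracle answer. If the method ends without one, it either proves emptiness or finds a feasible point. In the latter case we submit that point, and it is necessarily accepted. Each test thus proves its level infeasible or yields an accepted point of cost at most $t$.

Now bisect on the list, treating index $0$ as infeasible and index $L+1$ as accepted. We end with an infeasible index $j$ and an accepted index $j+1$. If $\Pi_z\ne\emptyset$, then $j<L$ and $t_{j+1}\le J_z$. □

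The following algorithm runs $w$ of these procedures at each node, on a fixed, synchronous, strongly connected network.

> **Algorithm 1: Batched Enumeration**
>
> **Input:** an integer $w\ge1$ and levels $\varepsilon,\delta\in(0,1)$.
>
> **Initialization:** Set $T=\lceil\varepsilon^{-1}\ln(2^d\Gamma/\delta)\rceil$. Split $\{0,1\}^d$ into $\lceil2^d/(nw)\rceil$ batches. Assign at most $w$ vectors of each batch to each node.
>
> **Evolution:** For each batch, start the procedures of Lemma 3.1 and repeat the next two steps $\Gamma$ times.
>
> *Verification:* Each unfinished procedure submits a point. For $T$ rounds, nodes $1,\dots,n$ make one draw each, in turn. Each drawn constraint is passed to all nodes, tested on their submitted points, and erased. A procedure retains the first inequality violated by its point.
>
> *Optimization:* Points with no violation are accepted, and each procedure advances. Each node keeps its cheapest accepted point.
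>
> **Output:** the cheapest accepted point in the network, with ties broken lexicographically.

**Proposition 3.2.** *Under Assumption 2.2, Algorithm 1 returns an $\varepsilon$-solution with probability at least $1-\delta$. It uses $O(w\Gamma)$ bits per node besides a clock, and at most $(2^d/w+n)\Gamma T$ draws.*

*Proof.* Let $V_i(\mathbf x)=\mathbb P\{q:\mathbf x\notin\mathcal F^i(q)\}$, so that $V\le\sum_iV_i$. A submitted point survives one round with probability $\prod_i(1-V_i)\le e^{-V}$. A point with $V>\varepsilon$ is therefore accepted with conditional probability at most $\delta/(2^d\Gamma)$. There are at most $2^d\Gamma$ submissions, so a union bound applies. By Lemma 3.1, the output costs at most $J^*$. The resource bounds follow from the description. □

### 3.2 A Family of Hard Constraints

We encode the pairwise independent hash functions of Carter and Wegman [23] as linear constraints. Fix a prime $R$ with $2^d<R<2^{d+1}$ and an integer $1\le h<R$. Put $p=h/R$. A *label* is a pair $\omega=(\alpha,\gamma)$ in $\Omega=\{0,\dots,R-1\}^2$, and it occupies $2d+2$ bits. Define

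$$u_\omega(z)=\gamma+\sum_{j=1}^d\big(2^{j-1}\alpha\bmod R\big)z_j .$$

We say that $\omega$ *excludes* $z\in\{0,1\}^d$ if $u_\omega(z)\bmod R$ belongs to $\{0,\dots,h-1\}$.

Since $u_\omega(z)$ is an integer in $[0,(d+1)R)$, the vector $z$ is not excluded exactly when

$$\big(u_\omega(z)-lR+1\big)\big(u_\omega(z)-lR-h\big)\ge0,\qquad l=0,\dots,d.\tag{2}$$

Introduce continuous variables $y_{jk}$ for $j<k$. Following [24], let $\mathcal X$ be given by

$$0\le z_j\le1,\qquad\max\{0,z_j+z_k-1\}\le y_{jk}\le\min\{z_j,z_k\}.$$

For binary $z$, these inequalities force $y_{jk}=z_jz_k$. Expand (2), and replace $z_j^2$ by $z_j$ and $z_jz_k$ by $y_{jk}$. The result is a polyhedron $\mathcal C(\omega)$ with $d+1$ inequalities and integer coefficients of $O(d)$ bits.

A mixed-integer point of $\mathcal X$ lies in $\mathcal C(\omega)$ if and only if $\omega$ does not exclude its binary part. Both $\mathcal X$ and $\mathcal C(\omega)$ have size $O(d^4)$. We take $c=0$ in all hard instances.

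Let $\mathbb P_0$ be uniform on $\Omega$. Let $\mathbb P_z$ be uniform on the set $\Omega_z$ of labels that do not exclude $z$. Write $L_z=d\mathbb P_z/d\mathbb P_0$ and $\theta=p/(1-p)$.

**Lemma 3.3.** *For $z\ne z'$, a label drawn from $\mathbb P_z$ excludes $z'$ with probability $p$. Moreover,*

$$0\le L_z\le1+\theta,\qquad\mathbb E_0L_z=1,\qquad\mathbb E_0[L_zL_{z'}]\le1.\tag{3}$$

*Proof.* The integers with binary expansions $z$ and $z'$ are distinct modulo $R$. Hence $\omega\mapsto(u_\omega(z),u_\omega(z'))\bmod R$ is a bijection of $\Omega$. Under $\mathbb P_0$, the two exclusion events are therefore independent, each with probability $p$. All claims follow from $L_z=\mathbf 1_{\Omega_z}/(1-p)$. □

### 3.3 Lower Bound and Optimality of Enumeration

Let $\varepsilon\le1/6$ and $n/\varepsilon\le2^d$, and choose $h=\lceil2\varepsilon R/n\rceil$. For $z^\star\in\{0,1\}^d$, define the instance $\mathcal I(z^\star)$ by

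$$q=(\omega_1,\dots,\omega_n)\ \text{uniform on }\Omega_{z^\star}^{\,n},\qquad\mathcal F^i(q)=\mathcal C(\omega_i).$$

It is feasible, because $z^\star$ is never excluded. We can now state the main result.

**Theorem 3.4.** *Let $0<\varepsilon\le1/6$, $n/\varepsilon\le2^d$ and $m\ge d$, and let $z^\star$ be uniformly distributed. Any $m$-bit algorithm with $N$ draws returns an $\varepsilon$-solution of $\mathcal I(z^\star)$ with probability at most*

$$\frac{1+d^3\varepsilon mN}{2^d}\,\exp\!\Big(30+51\,(d\varepsilon m)^{1/3}\Big).\tag{4}$$

The proof is in Appendix B.

Fix a polynomial bound $\beta=\beta(d)$ large enough to include these instances. Let $N^*$ be the least number of draws with which some $m$-bit algorithm returns an $\varepsilon$-solution, with probability at least $1/2$, on every instance satisfying Assumption 2.2.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, the following hold for large $d$.*

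1. *There is a polynomial $m_0$ such that, if $m\ge m_0(d)$ and $m=o(d^2/\varepsilon)$, then*
$$N^*=\frac{2^{d\pm o(d)}}{\varepsilon m}.$$
2. *If $m\le10^{-7}d^2/\varepsilon$, success probability $1/2$ on all instances $\mathcal I(z^\star)$ requires at least $2^{d/2}$ draws. On the same instances, $O(d^2/\varepsilon)$ bits and $O(d/\varepsilon)$ draws per node suffice.*
3. *Let $\lambda,\rho\ge1$ and $\varepsilon=n2^{-d/\lambda}$. If $N^*\le\rho\,(n/\varepsilon)^\lambda$, then $nm\ge c_0\,2^{d/\lambda}/(\rho d^3)$, where $c_0>0$ is an absolute constant.*

*Proof.* In Statement 1, the exponential factor in (4) is $2^{o(d)}$, which gives the lower bound. For the upper bound, use Proposition 3.2 with $\delta=1/2$ and $w$ of order $m/\Gamma$. The additive term $n$ is absorbed, since $n\le\varepsilon2^d\le d^22^d/m$.

In Statement 2, the exponential factor is at most $e^{30+0.24d}$, and $d^3\varepsilon m\le d^5$. The lower bound follows because $0.24<\frac12\ln2$. For the upper bound, let each node store $\lceil d/\varepsilon\rceil$ labels. Since $p\ge2\varepsilon/n$, a vector $z\ne z^\star$ escapes all of them with probability at most $e^{-2d}$. With probability at least $1/2$, only $z^\star$ remains.

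In Statement 3, if $d\varepsilon m\ge1$ then $nm\ge2^{d/\lambda}/d$. Otherwise the exponential factor is at most $e^{81}$, so $d^3\varepsilon mN^*\ge c_02^d$. Now substitute $\varepsilon=n2^{-d/\lambda}$ and $N^*\le\rho2^d$. □

The number of nodes does not appear in Statement 1. Each extra node brings memory, but it also brings a constraint. A joint level $\varepsilon$ forces the network to detect local violations of probability about $\varepsilon/n$, and the two effects cancel.

Statement 2 locates the memory threshold on the hard instances up to a constant factor. The threshold is the space occupied by a node's scenario sample, namely order $d/\varepsilon$ constraints of order $d$ bits each.

Statement 3 concerns algorithms whose memory does not depend on $\varepsilon$. With polynomially many nodes, any sample bound polynomial in $d$ and $n/\varepsilon$ forces exponential memory. For $\lambda=1$ and polynomial $\rho$, the requirement is $2^d/\mathrm{poly}(d)$ bits, which is the basis size of [1] up to a polynomial factor. Algorithm 1 with $w=\lceil2^d/n\rceil$ attains it up to such a factor.

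The constants in (4) have not been optimized, and the bound is informative only for large $d$.

**Remark 3.6 (Other constraint classes).** The continuous variables can be removed if convex quadratic constraints are allowed. As in [25], subtract $dR^2\sum_j(z_j^2-z_j)$ from the left side of (2). This makes it concave and leaves its values at binary points unchanged.

A single uncertain linear inequality per node is also enough. Let a draw reveal one uniformly chosen row of $\mathcal C(\omega)$. An excluded vector violates exactly one row, so Theorem 3.4 holds with $(d+1)\varepsilon$ in place of $\varepsilon$ in the hypotheses, the choice of $h$, and (4).

**Remark 3.7 (Access to the uncertainty).** Theorem 3.4 assumes that discarded samples cannot be recovered. It does not cover a node that can replay samples or inspect a description of its uncertainty set at no memory cost. The next section allows both.

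## 4 Communication with Unlimited Memory

Let $M=\lfloor d/(200\varepsilon)\rfloor$, $W=nM$ and $h=\lceil0.9\,dR/W\rceil$. In a *list instance*, node $i$ knows labels $\omega_{i,1},\dots,\omega_{i,M}$, and

$$q\ \text{is uniform on }\{1,\dots,M\}^n,\qquad\mathcal F^i(q)=\mathcal C(\omega_{i,q_i}).$$

The distribution is public, and each node knows its own constraint completely.

We count bits between two groups of nodes as in two-party communication complexity [26]. All information passing between the groups is charged, including any carried by addresses or timing. Shared randomness and communication within a group are free.

**Theorem 4.1.** *Let $n\ge2$, $0<\varepsilon\le10^{-4}$ and $n/\varepsilon\le2^{d/100}$, with $d$ larger than an absolute constant. Split the nodes into two groups of at least $n/3$ nodes each. Suppose that a randomized algorithm returns an $\varepsilon$-solution of every feasible list instance with probability at least $1/2$. Then, in the worst case, it exchanges at least*

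$$10^{-8}\,\frac{nd^2}{\varepsilon}$$

*bits between the groups. Conversely, $O(nd^2/\varepsilon)$ bits suffice.*

The proof is in Appendix C. A bound of order $n/\varepsilon$ can be derived from set disjointness [26]. Theorem 4.1 gives the exact order: the communication must be a constant fraction of the total length of the lists, even though violations are tolerated.

The simulations in [1] suggest that, at fixed graph diameter, the number of transmissions does not grow with $n$. In the worst case, such a bound can hold on every link only with large messages. Join the centres of two equal stars, which gives a graph of diameter three. In the range of Theorem 4.1, messages of $s$ bits must cross the central link $\Omega(nd^2/(\varepsilon s))$ times.

## 5 Conclusions

We determined, up to a factor $2^{o(d)}$ and in the stated parameter range, how many fresh samples a memory-limited network needs for robust linear programs with $d$ binary variables. With $o(d^2/\varepsilon)$ bits per node, enumeration is essentially optimal. When memory is unlimited, order $d^2/\varepsilon$ bits per node must still be communicated in the worst case.

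The hard linear instances use order $d^2$ continuous variables. Whether the same trade-off holds for pure 0–1 linear programs remains open.

## Appendix A: A Moment Lemma

Both lower bounds rest on one fact. As long as likelihood ratios stay bounded, an outcome that is not too rare can favour only a few vectors $z$. From now on, $\mathbb P_0$ and $\mathbb P_z$ also denote the laws of sequences of independent labels.

**Lemma A.1.** *Assume (3). Under $\mathbb P_0$, let $\xi_0$ be constant, and let $\xi_u$ be a function of $(\xi_{u-1},\omega_u)$ for $u=1,\dots,\nu$. Let $r_u(z)\ge0$ be functions of $\xi_u$ such that $r_0(z)=1$, $r_u(z)\le B$ for $u<\nu$, and*

$$r_u(z)\le\mathbb E_0\big[r_{u-1}(z)L_z(\omega_u)\mid\xi_u\big],\qquad u=1,\dots,\nu.\tag{5}$$

*Let $k\ge2$ be an integer and let $\ell>0$. At any value of $\xi_\nu$ with probability at least $e^{-k\ell/2}$,*

$$\big|\{z:r_\nu(z)>e^\ell\}\big|\le\frac{\nu Bk\theta e^{k\theta}}{\ell}.$$

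*Proof.* Fix a set $A\subset\{0,1\}^d$ and put

$$Z_u=\sum_{z\in A}r_u(z),\qquad Y_u=\sum_{z\in A}r_{u-1}(z)L_z(\omega_u),\qquad\kappa=\tfrac12Bk\theta e^{k\theta}.$$

By (3), each $L_z$ has variance at most $\theta$, and distinct ones have nonpositive covariance. Condition on $\xi_{u-1}$ and write $Z=Z_{u-1}$. Then $Y_u$ has mean $Z$, has variance at most $\theta BZ$, and lies in $[0,(1+\theta)Z]$. Taylor's formula gives

$$Y_u^k\le Z^k+kZ^{k-1}(Y_u-Z)+\binom k2\big((1+\theta)Z\big)^{k-2}(Y_u-Z)^2 .$$

Therefore

$$\mathbb E_0[Y_u^k\mid\xi_{u-1}]\le Z^k+k\kappa Z^{k-1}\le(Z+\kappa)^k .$$

By (5) and the inequalities of Jensen and Minkowski,

$$\|Z_u\|_k\le\|Y_u\|_k\le\|Z_{u-1}\|_k+\kappa .$$

Hence $\|Z_\nu\|_k\le|A|+\nu\kappa$.

Now fix a value of $\xi_\nu$ as in the statement, and let $A$ be the set of $z$ with $r_\nu(z)>e^\ell$ at that value. This value alone gives $\|Z_\nu\|_k\ge e^{-\ell/2}e^\ell|A|$. Thus $(e^{\ell/2}-1)|A|\le\nu\kappa$, and so $|A|\le2\nu\kappa/\ell$. □

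## Appendix B: Proof of Theorem 3.4

*Step 1: Reduction to identification.* Since $1/R<\varepsilon/n$, we have $2\varepsilon/n\le p\le3\varepsilon/n\le1/2$. Consequently

$$2^{-d}\le\theta\le\min\{1,6\varepsilon/n\}.$$

By Lemma 3.3, a point with binary part $z\ne z^\star$ has

$$V=1-(1-p)^n\ge1-e^{-2\varepsilon}>\varepsilon .$$

A successful algorithm must therefore identify $z^\star$.

We may reveal the label of each draw, since this only helps the algorithm. Whichever nodes make the draws, the labels are independent with law $\mathbb P_{z^\star}$. By averaging, it suffices to treat a fixed random string.

We are left with a machine $s_t=\phi_t(s_{t-1},\omega_t)$ whose states have $\mu=nm\ge d$ bits. Its initial state $s_0$ is fixed, and its output is $\hat z(s_N)$. We shall prove

$$\sum_z\mathbb P_z\{\hat z=z\}\le e^{28g}\big(1+d^3\theta\mu N\big),\qquad g=\big\lceil(d\theta\mu)^{1/3}\big\rceil.\tag{6}$$

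Dividing by $2^d$ and using $\theta\mu\le6\varepsilon m$ then gives (4).

*Step 2: Time scales.* Let $b\ge2$ and $D$ be integers with $N<b^D$. For $1\le t\le N$, obtain $\pi(t)$ by setting the lowest nonzero base-$b$ digit of $t$ to zero. Write $a\preceq u$ if, for some $0\le j\le D$, the number $a$ is a multiple of $b^j$ and $0\le u-a<b^j$.

We always have $0\preceq u$ and $\pi(t)\preceq t$. If $a\preceq u$, then $a\preceq v$ for every $v\in[a,u]$, and iterating $\pi$ from $u$ reaches $a$ in at most $D$ steps. In particular, $\pi(v)\ge a$ whenever $a<v\le u$.

At most $N/b^j$ times $t$ have their lowest nonzero digit in position $j$. Each of them has $t-\pi(t)<b^{j+1}$. Hence

$$\sum_{t=1}^N\big(t-\pi(t)\big)\le DbN.\tag{7}$$

*Step 3: Truncation.* Fix $\ell>0$. We define sets $A_t(s,s')\subset\{0,1\}^d$ by induction on $t$. In a run of the machine, we say that $z$ *passes test $t$* if $z\notin A_t(s_{\pi(t)},s_t)$.

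For $a\preceq u$, start the machine in state $s$ at time $a$, and define the matrices

$$
\begin{aligned}
K_0^{a,u}(s,s')&=\mathbb P_0\{s_u=s'\},\\
K_z^{a,u}(s,s')&=\mathbb P_z\{s_u=s',\ z\text{ passes tests }a+1,\dots,u\},\\
\widetilde K_z^{a,u}(s,s')&=\mathbb P_z\{s_u=s',\ z\text{ passes tests }a+1,\dots,u-1\}.
\end{aligned}
$$

By Step 2, these tests involve only states at times in $[a,u]$. Set

$$A_t(s,s')=\Big\{z:\widetilde K_z^{\pi(t),t}(s,s')>e^\ell K_0^{\pi(t),t}(s,s')\Big\}.$$

This uses only tests earlier than $t$, so the induction is valid.

The entry $K_z^{\pi(t),t}(s,s')$ is zero if $z\in A_t(s,s')$, and equals $\widetilde K_z^{\pi(t),t}(s,s')$ otherwise. Thus $K_z^{\pi(t),t}\le e^\ell K_0^{\pi(t),t}$ entrywise.

For $a\preceq u$ with $a<u$, the Markov property gives the matrix identity

$$K_z^{a,u}=K_z^{a,\pi(u)}K_z^{\pi(u),u},$$

and the same identity holds for $K_0$. Iterating at most $D$ times yields

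$$K_z^{a,u}\le BK_0^{a,u},\qquad\widetilde K_z^{a,u}\le2BK_0^{a,u},\qquad B:=e^{D\ell}.\tag{8}$$

The second inequality follows from the first at time $u-1$, because $L_z\le2$.

*Step 4: Few vectors fail each test.* Fix $t$, put $a=\pi(t)$, and run the machine from $s_a=s$ under $\mathbb P_0$. For $a\le u<t$, let

$$r_u(z)=\frac{K_z^{a,u}(s,s_u)}{K_0^{a,u}(s,s_u)}.$$

Define $r_t(z)$ in the same way, with $\widetilde K_z^{a,t}$ in the numerator. Then $r_a=1$, and $r_u\le B$ for $u<t$ by (8). For $a<u\le t$, summing over the values of $s_{u-1}$ gives

$$\mathbb E_0\big[r_{u-1}(z)L_z(\omega_u)\mathbf 1\{s_u=s'\}\big]=\widetilde K_z^{a,u}(s,s')\ge K_z^{a,u}(s,s').$$

This verifies (5).

Lemma A.1 therefore bounds $|A_t(s,s')|$ whenever $K_0^{a,t}(s,s')\ge e^{-k\ell/2}$. The remaining states $s'$ have total probability at most $2^\mu e^{-k\ell/2}$. Averaging over $s$, we obtain

$$\mathbb E_0\big|A_t(s_{\pi(t)},s_t)\big|\le\frac{(t-\pi(t))Bk\theta e^{k\theta}}{\ell}+2^{d+\mu}e^{-k\ell/2}.\tag{9}$$

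*Step 5: Summation.* By (8), the $\mathbb P_z$-probability that $z$ passes all tests and is output is at most $B\,\mathbb P_0\{\hat z=z\}$. These bounds sum to $B$ over $z$.

The $\mathbb P_z$-probability that $z$ first fails at time $t$ is

$$\sum_{s,s'}K_z^{0,\pi(t)}(s_0,s)\,\widetilde K_z^{\pi(t),t}(s,s')\,\mathbf 1\{z\in A_t(s,s')\}.$$

By (8), this is at most $2B^2\,\mathbb P_0\{z\in A_t(s_{\pi(t)},s_t)\}$. Summing over $z$ and $t$, and using (7) and (9), we find

$$\sum_z\mathbb P_z\{\hat z=z\}\le B+2B^2N\left(\frac{DbBk\theta e^{k\theta}}{\ell}+2^{d+\mu}e^{-k\ell/2}\right).\tag{10}$$

*Step 6: Choice of parameters.* If $N\ge4^d$ or $g>d$, the right side of (6) exceeds $2^d$ and there is nothing to prove. Otherwise choose

$$b=2^g,\qquad D=\lceil2d/g\rceil,\qquad\ell=g/D,\qquad k=\lceil5\mu/\ell\rceil .$$

Then $N<b^D$, $D\le3d/g$, $B=e^g$, and $g^2/(3d)\le\ell\le d/2$. It follows that

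$$2\le k\le6\mu/\ell\le18\mu d/g^2,\qquad k\theta\le18g,\qquad Dk/\ell\le162\,d^3\mu .$$

Moreover,

$$2^{d+\mu}e^{-k\ell/2}\le4^\mu e^{-5\mu/2}\le2^{-\mu}\le\theta .$$

The right side of (10) is therefore at most

$$e^g+326\cdot2^ge^{21g}\,d^3\theta\mu N.$$

Since $326\cdot2^g\le e^{7g}$ for $g\ge1$, this proves (6). □

## Appendix C: Proof of Theorem 4.1

For the upper bound, one group sends its lists, using at most $(2d+2)W$ bits. The other group replies with a vector excluded by no label. We now prove the lower bound.

*Step 1: Parameters.* For large $d$ we have $W\le d\,2^{d/100}\le R$ and $M\ge d/(400\varepsilon)$. Hence

$$0.9d\le Wp\le0.9d+1,\qquad p\le400\varepsilon/n\le0.02,\qquad\theta\le p/0.98\le410\varepsilon/n .$$

Each group holds $\nu\le2W/3$ labels. The likelihood ratio of its input, or of any part of it, is thus at most

$$(1+\theta)^\nu\le e^{0.62d}=:B .$$

*Step 2: Reduction to identification.* Choose $z^\star$ uniformly, and draw all $W$ labels independently from $\mathbb P_{z^\star}$. The resulting instance is feasible.

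A point whose binary part is excluded by $v$ labels has $V\ge1-e^{-v/M}$. If $v\ge d/100$, then $v\ge2\varepsilon M$ and so $V>\varepsilon$. For $z\ne z^\star$, Lemma 3.3 shows that $v$ is binomial with parameters $W$ and $p$. Markov's inequality applied to $e^{-3v}$ gives

$$\mathbb P_{z^\star}\{v\le d/100\}\le\exp\big(0.03d-(1-e^{-3})Wp\big)\le e^{-0.82d}.$$

By a union bound, the algorithm identifies $z^\star$ with probability at least $1/2-2^de^{-0.82d}\ge1/3$.

Fix its randomness by averaging, and append the $d$ bits of the binary output to the communication. We obtain a deterministic two-party protocol whose leaves determine $\hat z$, and

$$\sum_z\mathbb P_z\{\hat z=z\}\ge2^d/3.\tag{11}$$

Let $\mu$ be the depth of its binary protocol tree.

*Step 3: Rectangles.* Put $\ell=d/100$ and $k=\lfloor\ell/\theta\rfloor$. The inputs reaching a vertex $\tau$ of the tree form a product $E^1_\tau\times E^2_\tau$. Call $\tau$ *rare* if $\mathbb P_0(\tau)<e^{-k\ell/2}$, and define

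$$A_\tau=\big\{z:\mathbb P_z(E^j_\tau)>e^\ell\,\mathbb P_0(E^j_\tau)\text{ for some }j\in\{1,2\}\big\}.$$

The set $A_\tau$ is empty at the root. If $z\notin A_\tau$, then $\mathbb P_z(\tau)\le e^{2\ell}\mathbb P_0(\tau)$. In all cases, $\mathbb P_z(\tau)\le B^2\mathbb P_0(\tau)$.

Suppose that $\tau$ is not rare. Then each $E^j_\tau$ has $\mathbb P_0$-probability at least $e^{-k\ell/2}$. Apply Lemma A.1 to the $\nu$ labels of group $j$. For $u<\nu$, let $\xi_u$ consist of the first $u$ labels, and let $\xi_\nu$ be the indicator of $E^j_\tau$. Let $r_u(z)$ be the likelihood ratio of $\xi_u$, so that (5) holds with equality. Since $k\theta\le\ell$, the two groups together give

$$|A_\tau|\le2WBe^\ell.\tag{12}$$

*Step 4: Summation.* Under $\mathbb P_z$, a run that outputs $z$ is of one of three kinds. We sum the probabilities of each kind over $z$.

- The run ends at a rare leaf. These runs contribute at most $2^{d+\mu}B^2e^{-k\ell/2}$.
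- The run ends at a leaf $\tau$ with $z\notin A_\tau$. Each leaf has a single output, so these runs contribute at most $e^{2\ell}$.
- The run ends at a non-rare leaf whose set contains $z$. No vertex on its path is rare. The path thus visits a vertex $\tau$ with $z\notin A_\tau$ that has a non-rare child $\tau'$ with $z\in A_{\tau'}$. By (12), at most $4WBe^\ell$ vectors have this property at a given $\tau$. The $\mathbb P_0$-probabilities of the internal vertices sum to at most $\mu$. These runs therefore contribute at most $4\mu WBe^{3\ell}$.

Together with (11), this gives

$$2^d/3\le2^{d+\mu}B^2e^{-k\ell/2}+e^{0.02d}+4\mu We^{0.65d}.\tag{13}$$

Since $k\ge\ell/(2\theta)$ and $\theta\ge0.9d/W$, we have

$$\frac{d^2}{20000\,\theta}\le k\ell\le dW .$$

Suppose that $\mu\le k\ell/4$. The first term on the right of (13) is then at most $2^dB^2e^{-k\ell/4}$, which tends to zero. The last term is at most

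$$4d^3\,2^{d/50}e^{0.65d}\le4d^3e^{0.67d}.$$

As $0.67<\ln2$, this contradicts (13) for large $d$. Therefore

$$\mu>\frac{k\ell}4\ge\frac{d^2}{80000\,\theta}\ge3\cdot10^{-8}\,\frac{nd^2}{\varepsilon}.$$

Subtracting the $d$ appended bits proves the theorem for large $d$. □

## References

[1] M. Chamanbaz, G. Notarstefano, F. Sasso, R. Bouffanais. Randomized constraints consensus for distributed robust mixed-integer programming. arXiv:1907.04691, 2019.

[2] G. C. Calafiore, M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51, 2006.

[3] S. Kanev, B. De Schutter, M. Verhaegen. An ellipsoid algorithm for probabilistic robust controller design. *Systems Control Lett.* 49, 2003.

[4] Y. Oishi. Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities. *Automatica* 43, 2007.

[5] G. Notarstefano, F. Bullo. Distributed abstract optimization via constraints consensus: theory and applications. *IEEE Trans. Automat. Control* 56, 2011.

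[6] L. Carlone, V. Srivastava, F. Bullo, G. C. Calafiore. Distributed random convex programming via constraints consensus. *SIAM J. Control Optim.* 52, 2014.

[7] K. Margellos, A. Falsone, S. Garatti, M. Prandini. Distributed constrained optimization and consensus in uncertain networks via proximal minimization. *IEEE Trans. Automat. Control* 63, 2018.

[8] G. C. Calafiore, D. Lyons, L. Fagiano. On mixed-integer random convex programs. *IEEE CDC*, 2012.

[9] J. A. De Loera, R. N. La Haye, D. Oliveros, E. Roldán-Pensado. Chance-constrained convex mixed-integer optimization and beyond: two sampling algorithms within S-optimization. *J. Convex Anal.* 25, 2018.

[10] J. Luedtke, S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19, 2008.

[11] P. Mohajerin Esfahani, T. Sutter, J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control* 60, 2015.

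[12] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[13] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[14] S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[15] S. Garg, P. K. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

[16] An optimal memory lower bound for learning parity with noise. Preprint, arXiv:2612.49123.

[17] Sample–memory tradeoffs for one-pass learning with noisy labels. Preprint, arXiv:2612.50783.

[18] Parity learning beyond constant passes. Preprint, arXiv:2612.46031.

[19] Memory and sample complexity of learning parities and Boolean polynomials. Preprint, arXiv:2612.42478.

[20] Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.

[21] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

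[22] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[23] J. L. Carter, M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.* 18, 1979.

[24] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10, 1976.

[25] P. L. Hammer, A. A. Rubin. Some remarks on quadratic programming with 0–1 variables. *RAIRO* 4, 1970.

[26] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
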